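\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\ACz}{\mathrm{AC}^0}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

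\title{A Sharp Approximation Threshold and a Complexity Trichotomy\\ for Lasso Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lasso game, two players move a token through a labelled directed graph until a vertex repeats, and the outcome depends on all the labels traversed. \.Zyndul proved that deciding whether a lasso mean-payoff game has non-negative value is $\PSPACE$-complete. We strengthen this theorem in two directions. First, consider games with $n$ vertices and weights in $[-W,W]$, and fix rationals $a,b>0$. We show that distinguishing value at least $(1-n^{-a})W$ from value at most $-(1-n^{-b})W$ is $\PSPACE$-complete if $a+b<1$, and takes polynomial time if $a+b\ge 1$. The hardness holds with weights $\pm1$ and no negative edge on any cycle. Second, we classify two families of objectives over a fixed finite alphabet. An objective that has a neutral letter and is closed under cyclic permutations is either a relabelled parity objective or has $\PSPACE$-hard lasso games. For every fixed regular objective, solving lasso games is in $\ACz$, $\PTIME$-complete, or $\PSPACE$-complete. For regular objectives with a neutral letter, we give an efficient test for which case holds.
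\end{abstract}

\section{Introduction}

Games on graphs are a standard model in verification and synthesis~\cite{Book}. Their plays are usually infinite, but since the work of Ehrenfeucht and Mycielski~\cite{EM} they have often been analysed by stopping the play at the first repeated vertex. Aminof and Rubin~\cite{AR} developed the general theory of such games in the case where only the resulting cycle is evaluated.

\.Zyndul~\cite{Z} recently studied \emph{lasso games}, in which the path leading to the cycle is evaluated too. The main theorem of~\cite{Z} states that deciding whether a lasso mean-payoff game has value at least $0$ is $\PSPACE$-complete, even without negative cycles. The same paper shows that mod-$k$ objectives also give $\PSPACE$-complete games, whereas parity objectives give games solvable in $\PTIME$. Its mean-payoff reduction separates plays of total weight $0$ from plays of total weight $-1$, and so does not rule out approximating the value to within any fixed additive error.

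In this paper, we determine how far apart the two outcomes can be while the problem remains hard, and we identify a property of the objective that causes the hardness.

\textbf{Our results.} For \textbf{lasso mean-payoff games} with $n$ vertices and weights in $[-W,W]$, we consider the problem of telling value at least $(1-n^{-a})W$ from value at most $-(1-n^{-b})W$, for fixed rationals $a,b>0$. It is $\PSPACE$-complete when $a+b<1$ and in $\PTIME$ when $a+b\ge1$ (Theorem~\ref{thm:gap}). Thus it is hard even to tell an almost maximal value from an almost minimal one. The hard instances have weights $\pm1$, and all their cycles consist of positive edges. As a consequence, any two distinct weights and any rational threshold strictly between them give a $\PSPACE$-complete problem.

Next, we consider \textbf{objectives that have a neutral letter and are closed under cyclic permutations}, over a fixed finite alphabet. Non-negative mean payoff over $\{-1,0,1\}$ is one of them. We prove that all of them are $\PSPACE$-hard, except for the generalised parity objectives (Theorem~\ref{thm:parity}). This result assumes neither regularity nor positional determinacy.

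Finally, for every fixed \textbf{regular objective}, solving lasso games is in $\ACz$, $\PTIME$-complete, or $\PSPACE$-complete (Theorem~\ref{thm:regular}). The last case arises from a finite gadget that we call a \emph{switch}. The existence of a switch can be tested in polynomial time on a class of automata that covers all regular objectives with a neutral letter and all unary ones (Proposition~\ref{prop:explicit}). We do not know whether it is decidable for arbitrary finite automata.

\textbf{Related work.} Like those in~\cite{Z}, our $\PSPACE$-hardness proofs build on the assignment and verification phases of the reduction for generalised geography~\cite{Schaefer}. Condon, Feigenbaum, Lund and Shor~\cite{CFLS} proved that the length of play in geography is $\PSPACE$-hard to approximate. The idea of obtaining a nearly linear gap from a binary tree of gadgets comes from the work of Bj\"orklund, Husfeldt and Khanna~\cite{BHK} on longest directed paths. Our trichotomy is a two-player counterpart of the $\ACz$/NL/NP trichotomy of Bagan, Bonifati and Groz~\cite{BBG} for regular simple paths. Their algorithm, like ours, remembers a bounded number of vertices.

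\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{Z}. An \emph{arena} $\A$ has a finite set $V$ of vertices, each owned by \emph{Eve} or by \emph{Adam}, an initial vertex $v_0$, a finite set $C$ of labels, and a set $E\subseteq V\times C\times V$ of edges. Every vertex has an outgoing edge. We write $n=|V|$. Starting from $v_0$, the owner of the current vertex picks the next edge, until some vertex is reached for the second time. The resulting path $\rho$ is a \emph{lasso}, and the cycle at its end is its \emph{loop}. The number $|\rho|$ of its edges equals the number of its distinct vertices, so $|\rho|\le n$.

An \emph{objective} is a set $\Omega\subseteq C^+$. Eve wins a lasso if its entire label sequence lies in $\Omega$, and Adam wins it otherwise. Since the game is finite, exactly one player has a winning strategy.

\begin{question}[Solving lasso games with a fixed objective $\Omega$]
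Given an arena with labels in $C$, decide whether Eve has a winning strategy.
\end{question}

In a \emph{lasso mean-payoff game} $\G$, the labels are integer \emph{weights} written in binary, and the payoff of a lasso is the average of all its weights. Eve maximises the payoff and Adam minimises it. The minimax value is denoted by $\val(\G)$. It is computable in polynomial space, and lasso games with an objective in $\PSPACE$ are solvable in $\PSPACE$~\cite[Proposition~1]{Z}. This gives all the $\PSPACE$ upper bounds below.

A strategy $\sigma$ for a lasso game extends to infinite plays by \emph{deleting loops}, as in~\cite{EM,AR}. The player stores a simple path from the initial vertex to the current one and moves as $\sigma$ prescribes on this path. Each traversed edge is appended to the stored path. Whenever this forms a lasso, its loop is deleted. Every lasso formed in this way is consistent with $\sigma$, and one is formed at least once every $n$ moves.

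We use three standard facts. Deciding the truth of a quantified Boolean formula
\begin{equation}\label{eq:qbf}
\Phi=Q_1x_1\cdots Q_rx_r\;(\gamma_1\wedge\dots\wedge\gamma_m),
\end{equation}
where the $\gamma_j$ are non-empty clauses, is $\PSPACE$-complete~\cite{Papa}. Evaluating monotone circuits is $\PTIME$-complete under logarithmic-space reductions~\cite{Papa}. B\"uchi games, in which Eve must visit a given set of vertices infinitely often, are solvable in polynomial time~\cite{Book}.

For a non-empty word $w$, a \emph{$w$-path} is a path labelled $w$ whose internal vertices are fresh and have no other edges. A \emph{$w$-tail} at a vertex $v$ is a path labelled $w$ that starts at $v$, continues through fresh vertices, and has a self-loop as its last edge.

\section{Mean-Payoff}\label{sec:mp}

For fixed rationals $a,b>0$, we consider the following promise problem.

\begin{question}[$\Gap(a,b)$]
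Given an integer $W\ge1$ and a lasso mean-payoff game $\G$ with $n\ge2$ vertices and weights in $[-W,W]$, such that
\[
\val(\G)\ge(1-n^{-a})W\qquad\text{or}\qquad \val(\G)\le-(1-n^{-b})W,
\]
decide which of the two holds.
\end{question}

\begin{theorem}\label{thm:gap}
Let $a,b>0$ be fixed rationals.
\begin{enumerate}
\item If $a+b<1$, then $\Gap(a,b)$ is $\PSPACE$-complete. It remains hard when $W=1$, all weights are $\pm1$, and no edge of weight $-1$ lies on a cycle.
\item If $a+b\ge1$, then $\Gap(a,b)$ is solvable in $\PTIME$.
\end{enumerate}
\end{theorem}

Part~1 implies the main theorem of~\cite{Z}, since the two cases lie on opposite sides of $0$.

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:gap}, part 1]
Let $\Phi$ be as in~\eqref{eq:qbf}. We build a graph in which Eve can force a very long play if $\Phi$ is true, and Adam can force a very short one otherwise. The graph has two recursive copies of itself. The first lies between an assignment phase and a verification phase, and the second lies after both. Eve may always skip the first copy, but she can traverse both only by passing the verification.

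We define \emph{blocks} $B_0,B_1,\dots$, each with an \emph{entry} and an \emph{exit}. The block $B_0$ is a single vertex of Eve, which is both its entry and its exit. The block $B_{j+1}$ consists of two disjoint copies $I$ and $O$ of $B_j$, and the following $g=3r+m+1$ new vertices (see Figure~\ref{fig:block}).
\begin{itemize}
\item For each $i\le r$, a vertex $v_i$ with edges to $x_i$ and $\bar x_i$. It belongs to Eve if $Q_i=\exists$, and to Adam otherwise.
\item For each $i\le r$, two \emph{literal vertices} $x_i$ and $\bar x_i$ of Eve. Each has an edge to $v_{i+1}$, where $v_{r+1}$ denotes the entry of $I$, and an \emph{escape edge} to the entry of $O$.
\item A vertex $z$ of Adam, with an edge from the exit of $I$ and edges to $\gamma_1,\dots,\gamma_m$.
\item Vertices $\gamma_1,\dots,\gamma_m$ of Eve, each with edges to the literals of the corresponding clause.
\end{itemize}
The entry of $B_{j+1}$ is $v_1$, and its exit is the exit of $O$. Each copy of a block can be entered only at its entry and left only from its exit. A move from $v_i$ to a literal is read as making that literal \emph{false}.

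\begin{figure}[ht]
\centering
\begin{tikzpicture}[
 circ/.style={circle,draw,minimum size=7mm,inner sep=0pt},
 sqr/.style={rectangle,draw,minimum size=7mm,inner sep=0pt},
 blk/.style={rectangle,draw,rounded corners,fill=black!10,minimum width=15mm,minimum height=8mm},
 arr/.style={->,>=stealth}]
\node[circ] (v1) at (0,0) {$v_1$};
\node[circ] (t1) at (1.5,0.8) {$x_1$};
\node[circ] (f1) at (1.5,-0.8) {$\bar x_1$};
\node[sqr] (v2) at (3,0) {$v_2$};
\node[circ] (t2) at (4.5,0.8) {$x_2$};
\node[circ] (f2) at (4.5,-0.8) {$\bar x_2$};
\node[blk] (I) at (6.7,0) {$I$};
\node[sqr] (z) at (6.7,1.9) {$z$};
\node[circ] (g) at (3,1.9) {$\gamma_1$};
\node[blk] (O) at (3,-2.3) {$O$};
\foreach \s/\t in {v1/t1,v1/f1,t1/v2,f1/v2,v2/t2,v2/f2,t2/I,f2/I,I/z,z/g,g/t1,g/t2}
  {\draw[arr] (\s) -- (\t);}
\foreach \s in {t1,f1,t2,f2} {\draw[arr,dashed] (\s) -- (O);}
\draw[arr] (-1,0) -- (v1);
\draw[arr] (O) -- (4.7,-2.3);
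\end{tikzpicture}
\caption{The block $B_{j+1}$ for $\exists x_1\forall x_2\,(x_1\vee x_2)$. Circles are owned by Eve and squares by Adam. Escape edges are dashed.}
\label{fig:block}
\end{figure}

\begin{claim}\label{clm:block}
Suppose that the play enters a copy of $B_j$ for the first time.
\begin{enumerate}
\item If $\Phi$ is true, Eve can force the play to reach the exit without a repetition, having visited at least $2^j$ vertices of the copy.
\item If $\Phi$ is false, Adam can ensure that at most $gj+1$ vertices of the copy are visited before the play leaves it or ends.
\end{enumerate}
\end{claim}

\begin{claimproof}
Both statements hold for $B_0$. Assume them for $B_j$ and consider $B_{j+1}$.

If $\Phi$ is true, Eve first avoids the escape edges and ensures that the assignment satisfies all clauses. She then traverses $I$ using the induction hypothesis. The clause that Adam selects at $z$ has a true literal, whose vertex is unvisited. Eve moves there, escapes to $O$, and traverses $O$ using the induction hypothesis. At least $2\cdot2^j$ vertices are visited.

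If $\Phi$ is false, Adam follows a strategy refuting $\Phi$ at the vertices $v_i$, and uses the induction hypothesis inside $I$ and $O$. If Eve escapes before reaching $I$, the play stays in $O$ until it ends or leaves $B_{j+1}$. Otherwise the play enters $I$ with an assignment that falsifies some clause. If it comes out of $I$, Adam selects that clause. All its literal vertices have been visited, so Eve's next move ends the play. In either case, only one of $I$ and $O$ is entered, and at most $g+(gj+1)$ vertices are visited.
\end{claimproof}

For parameters $d,N\ge1$, let $\G_\Phi$ consist of $B_d$, a self-loop at its exit, and a path of $N$ edges from $v_0$ to its entry. The edges of this path have weight $-1$, and all other edges have weight $1$. In particular, no negative edge lies on a cycle. A lasso that visits $K$ vertices of $B_d$ has payoff $(K-N)/(K+N)$, which lies between $1-2N/K$ and $-1+2K/N$. By Claim~\ref{clm:block},
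\begin{equation}\label{eq:values}
\val(\G_\Phi)\ge1-\frac{2N}{2^d}\ \text{ if $\Phi$ is true},\qquad
\val(\G_\Phi)\le-1+\frac{2(gd+1)}{N}\ \text{ if $\Phi$ is false}.
\end{equation}

It remains to choose $d$ and $N$. Fix an integer $\kappa$ with $(1-a-b)(\kappa+2)\ge6$, and let $\lambda=\lceil b(\kappa+2)\rceil+2$. Then
\[
\lambda-2\ge b(\kappa+2),\qquad
\kappa-\lambda-1\ge(1-b)(\kappa+2)-6\ge a(\kappa+2).
\]
Let $M=2^L$ be the least power of two with $M\ge g+1$. By repeating clauses, we may assume that $2\kappa L\le M$. Set $d=\kappa L$ and $N=M^\lambda$. The block $B_d$ has $(g+1)2^d-g$ vertices, so
\[
n\le M^\lambda+M^{\kappa+1}\le M^{\kappa+2}.
\]
Hence $\G_\Phi$ can be built in polynomial time. Finally,
\[
\frac{2N}{2^d}\le M^{\lambda+1-\kappa}\le M^{-a(\kappa+2)}\le n^{-a},
\qquad
\frac{2(gd+1)}{N}\le\frac{2dM}{M^\lambda}\le M^{2-\lambda}\le M^{-b(\kappa+2)}\le n^{-b}.
\]
Together with~\eqref{eq:values}, this completes the reduction.
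\end{proof}

\subsection{A matching algorithm}

When $a+b\ge1$, the two cases can be separated by a game in which repeated vertices play no role.

\begin{proof}[Proof of Theorem~\ref{thm:gap}, part 2]
Divide the weights by $W$, so that they lie in $[-1,1]$. We may assume that $n^a,n^b\ge6$, since otherwise $n$ is bounded and the game tree has polynomial size. Call an edge \emph{high} if its weight is at least $1/2$, and \emph{low} if its weight is at most $-1/2$. For a path $\pi$, let $\hi(\pi)$ and $\lo(\pi)$ count its high and low edges, with multiplicity.

\begin{claim}\label{clm:count}
If a lasso $\rho$ has payoff at least $1-n^{-a}$, then $\hi(\rho)\ge1$ and $\lo(\rho)<n^b$. If, in addition, $\lo(\rho)\ge1$, then $\hi(\rho)\ge n^a$.
\end{claim}

\begin{claimproof}
The numbers $1-c$, where $c$ ranges over the weights along $\rho$, are non-negative and sum to at most $n^{-a}|\rho|$. An edge that is not high contributes more than $1/2$, and a low edge contributes at least $3/2$. Therefore
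\[
\hi(\rho)\ge(1-2n^{-a})|\rho|\ge\tfrac23|\rho|>0,
\qquad
\lo(\rho)\le\tfrac23n^{-a}|\rho|<n^{1-a}\le n^b.
\]
These bounds also give $\hi(\rho)\ge n^a\,\lo(\rho)$.
\end{claimproof}

Now consider infinite plays from $v_0$ on the same arena. Let $R_\exists$ be the set of plays that
\begin{itemize}
\item have a prefix $\pi$ with $\hi(\pi)\ge n^a$ and $\lo(\pi)<n^b$, or contain a high edge and no low edge.
\end{itemize}
Let $R_\forall$ be the set of plays that
\begin{itemize}
\item have a prefix $\pi$ with $\lo(\pi)\ge n^b$ and $\hi(\pi)<n^a$, or contain a low edge and no high edge.
\end{itemize}
Both counts are non-decreasing along a play, so $R_\exists$ and $R_\forall$ are disjoint.

\begin{claim}
If $\val(\G)\ge1-n^{-a}$, then Eve can force the play into $R_\exists$. If $\val(\G)\le-(1-n^{-b})$, then Adam can force it into $R_\forall$.
\end{claim}

\begin{claimproof}
In the first case, Eve extends an optimal strategy by deleting loops. Claim~\ref{clm:count} applies to every lasso that is formed, and every traversed edge belongs to the next such lasso. If none of the lassos has a low edge, then neither does the play, and the first lasso supplies a high edge. Otherwise, let $\rho$ be the first lasso with a low edge, and let $\pi$ be the play up to the moment when $\rho$ is formed. The edges of $\pi$ are those of $\rho$ together with those of the loops deleted earlier, which are not low. Hence $\hi(\pi)\ge\hi(\rho)\ge n^a$ and $\lo(\pi)=\lo(\rho)<n^b$.

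The second case follows by exchanging the players, exchanging $a$ and $b$, and negating the weights.
\end{claimproof}

It thus suffices to decide whether Eve can force $R_\exists$. Extend the arena with counters for $\hi$ and $\lo$, capped at $\lceil n^a\rceil$ and $\lceil n^b\rceil$, and with a flag recording whether some prefix had $\hi\ge n^a$ and $\lo<n^b$. A play is in $R_\exists$ exactly when, at infinitely many steps, either the flag is set, or $\hi\ge1$ and $\lo=0$. This is a B\"uchi game of polynomial size.
\end{proof}

\begin{corollary}
\leavevmode
\begin{enumerate}
\item For all fixed integers $c<c'$ and every fixed rational $\theta\in(c,c')$, deciding whether $\val(\G)\ge\theta$ is $\PSPACE$-complete for games with weights in $\{c,c'\}$.
\item For games with weights in $\{0,1\}$, consider the task of computing a number $y$ with $y\le\val(\G)\le f(n)\,y$. It is $\PSPACE$-hard for $f(n)=n^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$, and solvable in polynomial time for $f(n)=n$.
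\end{enumerate}
\end{corollary}

\begin{proof}
Replacing the weights $-1,1$ of $\G_\Phi$ by $c,c'$ transforms the value by the corresponding increasing affine map. For part~1, take $a=b=1/3$ and pad $\Phi$ until $n$ is large enough for the two cases to lie on opposite sides of $\theta$.

For part~2, take rationals $b\in(1-\varepsilon,1)$ and $a\in(0,1-b)$. The value is then at least $1/2$ or at most $n^{-b}/2$, and an approximation with factor $n^{1-\varepsilon}$ separates these cases. For the factor $n$, note that the value is $0$ or lies in $[1/n,1]$. It is positive exactly when Eve wins the lasso parity game in which weights $0$ and $1$ become priorities $1$ and $2$. This is decidable in polynomial time~\cite[Section~4]{Z}.
\end{proof}

\section{General Objectives}\label{sec:general}

We now give one reduction that applies to many objectives. An \emph{automaton} $\D$ is complete and deterministic, with a possibly infinite set $Q$ of states, an initial state $q_0$ from which all states are reachable, and a set $F$ of accepting states. We write $q\cdot w$ for the state reached from $q$ on the word $w$. The automaton \emph{recognises} $\Omega$ if $\Omega=\{w\in C^+\mid q_0\cdot w\in F\}$. Let $\win(q)$ be Eve if $q\in F$, and Adam otherwise. A state $p$ is \emph{recurrent} if $p\cdot e=p$ for some non-empty word $e$, and \emph{transient} otherwise. Every state reachable from a recurrent state is reachable from it by a non-empty word.

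A position of the lasso game is described by a \emph{configuration} $(v,q,S)$. Here the token has just arrived at $v$, the automaton is in state $q$, and $S\subseteq V$ is the set of vertices visited before. If $v\in S$, the configuration is \emph{terminal} and is won by $\win(q)$. Otherwise the owner of $v$ picks an edge $(v,c,v')$, and the play continues from $(v',q\cdot c,S\cup\{v\})$. These rules assign a winner to every triple $(v,q,S)$, whether or not it is reachable from the initial configuration $(v_0,q_0,\emptyset)$.

\begin{definition}[Switch]
A \emph{switch} for $\D$ consists of a player $P$, a recurrent state $p$, a state $q$ reachable from $p$, an arena, a set $S$ of its vertices, and vertices $s$ and $t$, possibly equal, with $t\notin S$, such that
\[
P\text{ wins }(t,p,S),\qquad P\text{ wins }(s,q,S\cup\{t\}),\qquad P\text{ loses }(s,q,S).
\]
\end{definition}

A switch stores one bit, namely whether $t$ has been visited. The last two conditions say that the bit can be read by entering at $s$. The first says that the opponent of $P$ gains nothing by interfering when the bit is written.

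\begin{proposition}\label{prop:switch}
If $\Omega$ is recognised by an automaton that has a switch, then solving lasso games with objective $\Omega$ is $\PSPACE$-hard.
\end{proposition}

\begin{proof}
Exchanging the owners of all vertices and complementing $F$ exchanges the winners. Since $\PSPACE$ is closed under complement, we may assume that $P$ is Eve.

We first simplify the switch. We have $s\notin S$, as otherwise its last two configurations would have the same winner. Replace every edge $(v,c,v')$ with $v\notin S$ and $v'\in S$ by the self-loop $(v,c,v)$, and delete $S$. The old edge and the new one end the play in the same state, so we may assume that $S=\emptyset$. If $t$ belongs to Eve, keep only one outgoing edge of $t$, with which she wins $(t,p,\emptyset)$, and give $t$ to Adam. This does not affect $(s,q,\{t\})$ and only restricts Eve in $(s,q,\emptyset)$. We obtain a switch in which $t$ belongs to Adam. Let $\A$ be its arena.

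Choose non-empty words $u,e,w$ with $q_0\cdot u=p$, $p\cdot e=p$ and $p\cdot w=q$. Given $\Phi$ as in~\eqref{eq:qbf}, take for every literal $\ell$ a copy $\A_\ell$ of $\A$, with distinguished vertices $s_\ell$ and $t_\ell$. Add an initial vertex $v_0$, vertices $v_1,\dots,v_r$ owned according to the quantifiers, a vertex $v_{r+1}$ of Adam, and vertices $\gamma_1,\dots,\gamma_m$ of Eve. Connect them by
\begin{itemize}
\item a $u$-path from $v_0$ to $v_1$;
\item $e$-paths from $v_i$ to $t_\ell$ and from $t_\ell$ to $v_{i+1}$, for $1\le i\le r$ and $\ell\in\{x_i,\bar x_i\}$;
\item an $e$-path from $v_{r+1}$ to each $\gamma_j$;
\item a $w$-path from $\gamma_j$ to $s_\ell$, for each literal $\ell$ of $\gamma_j$.
\end{itemize}
The switch and the words are fixed, so the construction takes polynomial time. This time, a move from $v_i$ towards $t_\ell$ is read as making $\ell$ \emph{true}. Note that the only edge leaving $\A_\ell$ starts at $t_\ell$.

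\begin{claim}
Eve wins the resulting game if and only if $\Phi$ is true.
\end{claim}

\begin{claimproof}
$\Leftarrow$ Eve chooses literals according to a strategy witnessing $\Phi$. Suppose that, during the assignment, Adam takes an edge of $\A_\ell$ at some $t_\ell$. The play then stays in $\A_\ell$, because a return to $t_\ell$ ends it. It is a play from $(t,p,\emptyset)$, which Eve wins. If Adam never does this, he eventually selects a clause, and Eve selects a true literal $\ell$ in it. The play reaches $s_\ell$ in state $q$, and $t_\ell$ is the only previously visited vertex of $\A_\ell$. From now on it is a play from $(s,q,\{t\})$, which Eve wins.

$\Rightarrow$ Suppose that $\Phi$ is false. Adam chooses literals according to a strategy refuting $\Phi$, continues from each $t_\ell$ to the next $v_i$, and selects a falsified clause. The play reaches some $s_\ell$ in state $q$, with no vertex of $\A_\ell$ visited before. Adam follows his winning strategy from $(s,q,\emptyset)$. Since he owns $t_\ell$, the play stays in $\A_\ell$, and he wins.
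\end{claimproof}

The claim shows that the construction is a reduction.
\end{proof}

Two very small arenas already restrict the automata that have no switch.

\begin{lemma}\label{lem:words}
If $\D$ has no switch, then the following hold for every recurrent state $p$ and all $x,y\in C^+$.
\begin{itemize}
\item[\textup{(C1)}] If $\win(p\cdot x)=\win(p\cdot y)$, then $\win(p\cdot xy)=\win(p\cdot x)$.
\item[\textup{(C2)}] $\win(p\cdot xyx)=\win(p\cdot xy)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases, let $q=p\cdot x$ and $S=\emptyset$. For (C1), take a vertex $s=t$ with a $y$-tail. The plays from $(t,p,\emptyset)$, $(s,q,\{t\})$ and $(s,q,\emptyset)$ end in the states $p\cdot y$, $p\cdot x$ and $p\cdot xy$, respectively. For (C2), take distinct vertices $s$ and $t$, an $x$-path from $t$ to $s$, and a $y$-path from $s$ to $t$. The three plays end in $p\cdot xy$, $p\cdot xy$ and $p\cdot xyx$. A violation of either condition would therefore give a switch.
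\end{proof}

\subsection{Generalised parity objectives}

A letter $e$ is \emph{neutral} for $\Omega$ if $uev\in\Omega\iff uv\in\Omega$ whenever $uv$ is non-empty. The objective is \emph{closed under cyclic permutations} if $uv\in\Omega$ implies $vu\in\Omega$. It is a \emph{generalised parity objective} if there is a map $h\colon C\to\mathbb N$ such that a word lies in $\Omega$ exactly when the largest value of $h$ on its letters is even. Lasso games with such objectives are solvable in $\PTIME$~\cite[Section~4.1]{Z}.

\begin{theorem}\label{thm:parity}
Let $C$ be finite, and let $\Omega\subseteq C^+$ have a neutral letter and be closed under cyclic permutations. If $\Omega$ is not a generalised parity objective, then solving lasso games with objective $\Omega$ is $\PSPACE$-hard.
\end{theorem}

\begin{proof}
Let $e$ be neutral. Consider the automaton whose states are the words over $C\setminus\{e\}$, with the empty word as $q_0$. It ignores $e$, appends every other letter to its state, and has $F=\{u\mid ue\in\Omega\}$. It recognises $\Omega$, and all its states are recurrent. By Proposition~\ref{prop:switch}, it suffices to show that if it has no switch, then $\Omega$ is a generalised parity objective.

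Appending a letter $c$ to a word $ucv$ does not change its winner, by (C2) with $p=q_0\cdot u$, $x=c$ and $y=ve$. Suppose that $w$ and $w'$ contain the same set of letters. Then $w$ has the same winner as $ww'$, and $w'$ has the same winner as $w'w$. By closure under cyclic permutations, $w$ and $w'$ have the same winner. We may therefore speak of the winner of a non-empty set of letters. By (C1) with $p=q_0$, the sets won by each player are closed under union.

We finish with a standard argument for Muller conditions~\cite{Zielonka}. For $X\subseteq C$, we construct by induction on $|X|$ a map $h\colon X\to\mathbb N$ that gives the correct winner for all non-empty subsets of $X$. There is nothing to do for $X=\emptyset$. Otherwise, let $P$ win $X$. The union of the subsets of $X$ won by the opponent is empty or is won by the opponent, so it omits some $c\in X$. Then $P$ wins every subset of $X$ containing $c$. Take the map for $X\setminus\{c\}$, and let $h(c)$ exceed all its values and be even exactly when $P$ is Eve.
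\end{proof}

\section{Regular Objectives}\label{sec:regular}

In this section, $\D$ is a finite automaton, and a \emph{component} is a strongly connected component of its transition graph. We show that the absence of a switch yields a polynomial-time algorithm. No neutral letter or closure property is needed. We call $\D$ \emph{bounded} if, for each recurrent state $p$, the function $\win$ is constant on the states reachable from $p$. A bounded automaton clearly has no switch.

\begin{theorem}\label{thm:regular}
Let $\Omega$ be recognised by a fixed finite automaton $\D$. Solving lasso games with objective $\Omega$ is
\begin{enumerate}
\item in $\ACz$, if $\D$ is bounded;
\item $\PTIME$-complete, if $\D$ is not bounded and has no switch;
\item $\PSPACE$-complete, if $\D$ has a switch.
\end{enumerate}
\end{theorem}

The automaton $\D$ is \emph{weak} if $\win$ is constant on each component. An automaton with no switch is weak. Indeed, if $p\cdot x=q$ and $q\cdot y=p$ for non-empty $x$ and $y$, then (C2) gives $\win(q)=\win(p)$.

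\begin{definition}[Forgetful game]
Let $\D$ be weak. The \emph{forgetful game} on an arena has the same configurations as the lasso game, and the same terminal configurations with the same winners. From a non-terminal configuration $(v,q,S)$, an edge $(v,c,v')$ leads to
\[
(v',q\cdot c,S\cup\{v\})\ \text{ if $q$ is transient},\qquad
(v',q\cdot c,S)\ \text{ if $q$ is recurrent}.
\]
An infinite play eventually stays in one component, and it is won by the value of $\win$ on that component.
\end{definition}

Equivalently, a player $P$ wins an infinite play when $\win(q)=P$ holds infinitely often along it.

\begin{lemma}\label{lem:forget}
If $\D$ has no switch, then every configuration has the same winner in the lasso game and in the forgetful game.
\end{lemma}

\begin{proof}
It suffices to show that a player $P$ who wins $(v,q,S)$ in the lasso game also wins it in the forgetful game. We use induction on the number of states reachable from $q$, including $q$. The statement is trivial for terminal configurations. If $q$ is transient, the configuration has the same successors in both games, and the induction hypothesis applies to all of them.

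Suppose that $q$ is recurrent, and let $K$ be its component. Player $P$ plays the forgetful game in rounds. Each round starts in a non-terminal configuration $(u_0,p_0,S)$, with $p_0\in K$, that $P$ wins in the lasso game. The first round starts in $(v,q,S)$.

During a round, $P$ follows a winning strategy for the lasso game. In that game, the moves produce configurations
\[
(u_i,p_i,S_i),\qquad S_i=S\cup\{u_0,\dots,u_{i-1}\},
\]
all of which are won by $P$. The round stops at the first $j\ge1$ such that $u_j\in S_j$ or $p_j\notin K$. In the forgetful game, the same moves produce the configurations $(u_i,p_i,S)$, and these are non-terminal for $i<j$.

\begin{claim}
Player $P$ wins $(u_j,p_j,S)$ in the lasso game.
\end{claim}

\begin{claimproof}
We show that $P$ wins $(u_j,p_j,S_i)$ for $i=j,j-1,\dots,0$. The case $i=j$ is known. Let $i<j$, and suppose that $P$ wins $(u_j,p_j,S_i\cup\{u_i\})$. The state $p_i$ is recurrent, $p_j$ is reachable from it, $u_i\notin S_i$, and $P$ wins $(u_i,p_i,S_i)$. If $P$ lost $(u_j,p_j,S_i)$, we would have a switch with $t=u_i$ and $s=u_j$.
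\end{claimproof}

If $u_j\in S$, the forgetful play has ended, and $P$ has won it. If $p_j\notin K$, then $P$ wins the rest of the forgetful game by the claim and the induction hypothesis. In the remaining case, $p_j\in K$ and $u_j\in S_j\setminus S$, and the claim allows $P$ to start a new round. In this case the configuration $(u_j,p_j,S_j)$ is terminal and won by $P$, so $\win$ equals $P$ on $K$. Hence $P$ also wins every play with infinitely many rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\emph{Part 1.} After $|Q|$ moves, the automaton has passed through a recurrent state, and so $\win$ no longer changes. We may therefore stop every play after at most $|Q|$ moves and award it according to the current state. The winner of this game of constant depth is defined by a first-order sentence about the arena, so the problem is in $\ACz$.

\emph{Part 2.} By Lemma~\ref{lem:forget}, it suffices to solve the forgetful game from $(v_0,q_0,\emptyset)$. A run visits each transient state at most once. Hence $|S|\le|Q|$ in every reachable configuration, and there are at most $|Q|(n+1)^{|Q|+1}$ such configurations. After adding a self-loop to each terminal one, we obtain a B\"uchi game of polynomial size, whose target consists of the configurations with a state in $F$.

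For hardness, since $\D$ is not bounded, there are a recurrent state $p$ and non-empty words $u,e,x,y$ with $q_0\cdot u=p$, $p\cdot e=p$, $p\cdot x\in F$ and $p\cdot y\notin F$. Given a monotone circuit, assign its disjunctions to Eve and its conjunctions to Adam. Add a $u$-path from $v_0$ to the output gate, and an $e$-path from each gate to each of its arguments. Attach an $x$-tail to every true input and a $y$-tail to every false input. The circuit is acyclic, so every play reaches an input in state $p$, and Eve wins it exactly when that input is true. Thus she wins the game exactly when the circuit evaluates to true.

\emph{Part 3} follows from Proposition~\ref{prop:switch} and the upper bound recalled in Section~\ref{sec:prelim}.
\end{proof}

\subsection{Recognising the hard objectives}

For a player $P$, write $p\le_P r$ if $\win(p\cdot y)=P$ implies $\win(r\cdot y)=P$ for all $y\in C^+$. This is a preorder, and $p\le_P r$ implies $p\cdot c\le_P r\cdot c$ for every letter $c$. Condition (C1) can be restated as follows:
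\begin{equation}\label{eq:mono}
\text{if $p$ is recurrent, $r$ is reachable from $p$, and $\win(r)=P$, then $p\le_P r$.}
\end{equation}

\begin{corollary}
If the minimal automaton of a regular objective $\Omega$ has a component with more than one state, then solving lasso games with objective $\Omega$ is $\PSPACE$-complete.
\end{corollary}

\begin{proof}
Suppose that there is no switch, and let $p\ne r$ lie in one component. By weakness, $\win(p)=\win(r)=P$ for some $P$. By~\eqref{eq:mono}, $p\le_P r\le_P p$. So $p$ and $r$ accept the same words, contrary to minimality.
\end{proof}

This covers every regular objective that is not star-free, and in particular the lasso mod-$k$ games of~\cite{Z}. For a large class of automata, we have an exact test.

\begin{proposition}\label{prop:explicit}
Let $\D$ be a finite automaton in which every state reachable from a recurrent state is recurrent. Then $\D$ has no switch if and only if it is weak and satisfies~\eqref{eq:mono}. These conditions can be tested in time polynomial in the size of $\D$.
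\end{proposition}

\begin{proof}
We have seen that both conditions are necessary. They can be tested by reachability in $\D$ and in $\D\times\D$. Assume that they hold. Note that the set $S$ never changes in a forgetful play that starts in a recurrent state.

\begin{claim}
If $q$ is recurrent, then $(v,q,S)$ has the same winner in the lasso game and in the forgetful game.
\end{claim}

\begin{claimproof}
Let $v\notin S$, and let $P$ win $(v,q,S)$ in the lasso game. In the forgetful game, $P$ extends a winning strategy by deleting loops. Let $r$ be the current state, and let $\tilde r$ be the state reached from $q$ along the stored path. We show that $\tilde r\le_P r$ holds throughout. Initially, both states equal $q$.

After a move labelled $c$, we have $\tilde r\cdot c\le_P r\cdot c$. If the move enters $S$ or closes a loop of the stored path, then $\win(\tilde r\cdot c)=P$, and hence $\win(r\cdot c)=P$ because $\tilde r\le_P r$. If it enters $S$, then $P$ has won. If it closes a loop, let $p$ be the state reached along the stored path after the loop is deleted. This state is recurrent, so~\eqref{eq:mono} gives $p\le_P\tilde r\cdot c\le_P r\cdot c$, and the invariant is preserved. In an infinite play, loops are closed infinitely often. So the current state is won by $P$ infinitely often, and $P$ wins.
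\end{claimproof}

Let $p$ be recurrent, let $q$ be reachable from $p$, let $t\notin S$, and suppose that $P$ wins $(t,p,S)$ and $(s,q,S\cup\{t\})$. We must show that $P$ wins $(s,q,S)$. By the claim, we may work in the forgetful game.

From $(s,q,S)$, player $P$ follows a winning strategy for $(s,q,S\cup\{t\})$. If the play never reaches $t$, then $P$ wins it. Otherwise it first reaches $t$, possibly at once, in a state $r$ with $\win(r)=P$. By~\eqref{eq:mono}, $p\le_P r$. Player $P$ now follows a winning strategy for $(t,p,S)$. Every non-empty word that leads from $p$ to a state won by $P$ also does so from $r$. Hence $P$ wins the resulting play, whether it is finite or infinite.
\end{proof}

\begin{remark}
Every finite automaton over a unary alphabet meets the hypothesis of Proposition~\ref{prop:explicit}. If a regular objective $\Omega$ has a neutral letter $e$, take the minimal automaton of $\Omega$, with the empty word added if $e\in\Omega$. In it, $e$ fixes every state, so the hypothesis holds again.

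For example, let $C=\{\mathtt a,\mathtt b,\mathtt e\}$. The objective ``$\mathtt a$ occurs at least twice'' violates (C1) with $x=y=\mathtt a$, so its lasso games are $\PSPACE$-complete. The objective ``every $\mathtt b$ is preceded by at least two occurrences of $\mathtt a$'' passes the test and its automaton is not bounded, so its lasso games are $\PTIME$-complete. The latter has a neutral letter and is not a generalised parity objective. Hence closure under cyclic permutations cannot be dropped from Theorem~\ref{thm:parity}, unless $\PTIME=\PSPACE$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{AR} B.~Aminof and S.~Rubin. First-cycle games. \emph{Information and Computation} 254, 195--216, 2017.

\bibitem{BBG} G.~Bagan, A.~Bonifati and B.~Groz. A trichotomy for regular simple path queries on graphs. In \emph{PODS}, 2013. arXiv:1212.6857.

\bibitem{BHK} A.~Bj\"orklund, T.~Husfeldt and S.~Khanna. Approximating longest directed paths and cycles. In \emph{ICALP}, LNCS 3142, 222--233, 2004.

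\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund and P.~Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. \emph{Chicago Journal of Theoretical Computer Science}, 1995.

\bibitem{EM} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{International Journal of Game Theory} 8(2), 109--113, 1979.

\bibitem{Book} N.~Fijalkow et al. \emph{Games on Graphs}. arXiv:2305.10546.

\bibitem{Papa} C.~H.~Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Schaefer} T.~J.~Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences} 16(2), 185--225, 1978.

\bibitem{Zielonka} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200, 135--183, 1998.

\bibitem{Z} K.~\.Zyndul. Lasso games. In \emph{GandALF}, 2026. arXiv:2610.15480.

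\end{thebibliography}

\end{document}
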